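# Sharp exponents for the number of product inputs in influence sampling of quantum processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying that a quantum process leaves a set of qubits undisturbed is a basic step in characterizing a device. Influence sampling certifies an influence below $\delta$ with single-qubit gates and $O(1/\delta)$ shots. However, it draws a new input for every shot, and changing a preparation can be much slower than repeating it. We determine how many distinct inputs are needed by randomized protocols that send pure product states through an arbitrary process once per shot and succeed with constant probability for a given qubit set. With the two test gates of the original protocol, the worst-case answer is $\Theta(\delta^{-1})$. With its three test gates it is $\Theta(\delta^{-1/2})$, and no family of gates applied uniformly to all qubits does better. Choosing the same three gates independently on each qubit lowers the number to $\delta^{-1/3+o(1)}$, still with $O(1/\delta)$ shots, and this exponent is optimal at that shot count. More generally, with $\delta^{-\kappa}$ inputs and fixed $0<\kappa\le1/3$, the optimal number of shots is $\delta^{-1-(1-\sqrt{3\kappa})^2/2+o(1)}$. The upper bounds hold for every system size. The lower bounds need $O(\log^2(1/\delta))$ qubits and allow adaptivity and collective measurements.

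## 1 Introduction

The cost of testing a quantum process depends on the number of shots and on the number of different states that must be prepared. The second cost is well understood for fixed lists of inputs. Two mutually unbiased bases bound the process fidelity [1], but any fixed list of pure states that certifies an arbitrary $n$-qubit process has more than $2^n$ members [2–4]. Very short lists have been studied for independent single-qubit channels [5]. Randomized protocols avoid the exponential cost by drawing a new product input for each shot [6, 7]. The effect of reusing random circuits has been analyzed, mainly through variances, for shadow estimation and randomized benchmarking [8, 9].

Influence sampling, developed for junta testing by Bao and Yao [10] and extended and demonstrated by Zhan et al. [11], is such a randomized protocol. It prepares a random computational basis state, applies one of two or three test gates to all qubits, and records which qubits the process flips. Certifying an influence below $\delta$ takes $O(1/\delta)$ shots, and the same sampler underlies query-optimal junta testers [12]. The four-qubit experiment of [11] had only 16 inputs per test gate, each set by wave plates and repeated thousands of times. On a large register, random inputs essentially never repeat, so the existing guarantee calls for order $1/\delta$ different preparations.

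Here we find how far this number can be reduced. The third test gate, which improves the influence bounds of [11] by a constant factor, reduces the number of inputs quadratically. Independent test gates reduce it to a cube root. We then determine the exponent of the whole trade-off between product inputs and shots. The main technical step is a dimension-free lower bound on the tail of $\langle\psi|A|\psi\rangle$ for a random product state $\psi$. It plays the role of Borell's Gaussian noise-stability theorem [13] at the level of exponents. Its proof builds on inequalities of King [14] and Stolarsky [15], and is related to classical and quantum reverse hypercontractivity [16, 17].

## 2 Influence sampling with reused inputs

### 2.1 Preliminary

Let $\Phi$ be an $n$-qubit process with process matrix $\chi$. Its influence on a nonempty set $S\subseteq[n]$ is
$$\mathrm{Inf}_S[\Phi]=\sum_{\mathbf x:\ \mathbf x_S\neq\mathbf 0}\chi_{\mathbf{xx}}.$$
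By theorem 1 of [11], an influence below $\delta\approx\epsilon^2$ on the complement of a set $T$ bounds the error of the $T$-junta approximation by $\epsilon$. Throughout, $0<\delta\le1/4$ and $L=\ln(1/\delta)$. Preparations and measurements are ideal.

A **$(K,M)$-protocol** makes at most $M$ shots. In each shot it selects a classically specified pure product state $\psi$ and receives $\Phi(\psi)$. At most $K$ distinct states occur in any run. The choices may be random and adaptive, and the outputs may be stored and measured jointly.

The protocol **certifies $S$ at level $\delta$** if it accepts every process with $\mathrm{Inf}_S[\Phi]=0$ and rejects every process with $\mathrm{Inf}_S[\Phi]\ge\delta$, each with probability at least $2/3$. All guarantees are for each fixed $S$.

### 2.2 Sampling protocols

Our protocols are nonadaptive. They draw independent inputs and use each one $m$ times. Every qubit is measured in the basis in which it was prepared, and the set $\mathcal T$ of flipped qubits is recorded. This stage does not depend on $S$. We consider three kinds of inputs.

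- **Uniform test gates:** $U_l^{\otimes n}|a\rangle$, with $a$ uniform in $\{0,1\}^n$ and $U_1=I$, $U_2=H$, $U_3=R_x(\pi/2)$, as in [11].
- **Pauli ensemble:** the gate is drawn from the same three independently for each qubit, so each qubit is in a random Pauli eigenstate.
- **Haar ensemble:** each qubit is in an independent Haar-random state.

Let $f_S(\psi)$ be the probability that $\mathcal T$ meets $S$ on input $\psi$. The simplest test accepts if $S$ is never flipped. For $K$ independent inputs from one distribution,
$$\Pr[\text{no flip in }S]=\big(\mathbb E(1-f_S)^m\big)^K\le\exp\Big(-\tfrac K2\,\mathbb E\min\{1,mf_S\}\Big).\tag{1}$$
The influence controls the mean of $f_S$. The difficulty is that this mean may come from rare inputs.

## 3 Results

### 3.1 Inputs needed with $O(1/\delta)$ shots

| Allowed inputs | Inputs sufficient | Inputs necessary |
|---|---|---|
| Two uniform gates $U_1,U_2$ | $O(\delta^{-1})$ [11] | $\Omega(\delta^{-1})$ for single-qubit $S$ |
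| Three uniform gates | $O(\delta^{-1/2})$ | $\Omega(\delta^{-1/2})$, even with all uniform gates |
| Pauli ensemble | $\delta^{-1/3}e^{O(\sqrt L)}$ | $\delta^{-1/3+o(1)}$, even with all product states |

The first two lower bounds hold for $n\ge2\log_2(1/\delta)+1$ and any number of shots (appendix B). The third holds for $n\ge L^2+2$ (appendix D). The protocol in the last row also estimates the influence to any fixed relative accuracy whenever it is at least $\delta$ (appendix C).

### 3.2 The input–shot trade-off

Fix $0<\kappa\le1/3$ and allow $K\le\delta^{-\kappa}$ product inputs. For $n\ge L^2+2$ and $\delta\to0$, the least number of shots that certifies $S$ at level $\delta$ is
$$M=\delta^{-\mu(\kappa)+o(1)},\qquad \mu(\kappa)=1+\tfrac12\big(1-\sqrt{3\kappa}\big)^2.\tag{2}$$
The exponent falls from $3/2$ near $\kappa=0$ to $1$ at $\kappa=1/3$. The Haar ensemble attains it for every $n$. Formal statements and proofs are in appendices D–F.

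The hard example explains the formula. It is a gate that acts only when a collective spin, taken along hidden random axes, exceeds a threshold of probability $\delta$. A product input fixes one third of the variance of this spin, and quantum fluctuations supply the rest. The best of $\delta^{-\kappa}$ inputs covers a fraction $\sqrt{\kappa/3}$ of the distance to the threshold. It therefore triggers the gate with probability about $\delta^{\frac32(1-\sqrt{\kappa/3})^2}$. Repeating every input often enough to see this event costs $\delta^{-\mu(\kappa)}$ shots. Our upper bound shows that no process has a worse exponent.

## 4 Conclusions

Influence sampling can reuse its inputs heavily without any assumption on the process. To certify a junta-approximation error $\epsilon$ through the influence with $O(\epsilon^{-2})$ shots, the three choices of test gates need $\epsilon^{-2}$, $\epsilon^{-1}$ and $\epsilon^{-2/3+o(1)}$ preparations in the worst case on large registers. Any further polynomial saving with product inputs costs polynomially more shots, as given by equation (2).

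We have not optimized constants, and our proof gives no explicit rate for the $o(1)$ in the upper bound of equation (2). The corresponding trade-offs for shallow entangling preparations, and for several passes through the process per shot, remain open.

## A Theoretical preliminaries

**Norms.** Let $\tau$ be the normalized trace and put $\|A\|_r=\tau((A^\dagger A)^{r/2})^{1/r}$. For a random variable, $\|g\|_r=(\mathbb E|g|^r)^{1/r}$. Both quantities are nondecreasing in $r$. We write $\psi$ for a state and for its projector. For the Pauli or Haar ensemble, define
$$Q_A(\psi)=\langle\psi|A|\psi\rangle,\qquad X_g=2^n\,\mathbb E[g(\psi)\psi].$$
The constant function $1$ gives the identity operator, and $\tau(AX_g)=\mathbb E[gQ_A]$. We abbreviate $\mathrm{Inf}_S[\Phi]$ as $\mathrm{Inf}$.

**Flip probabilities.** Expand a Stinespring isometry of $\Phi$ as $V=\sum_{\mathbf x}\sigma_{\mathbf x}\otimes|v_{\mathbf x}\rangle$, where $\|v_{\mathbf x}\|^2=\chi_{\mathbf{xx}}$. Let $V_{\mathcal A}$ be the partial sum over a set $\mathcal A$ of labels. Then
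$$\tau(V_{\mathcal A}^\dagger V_{\mathcal B})=\sum_{\mathbf x\in\mathcal A\cap\mathcal B}\chi_{\mathbf{xx}}.\tag{3}$$
In a product Pauli basis, each $\sigma_{\mathbf x}$ flips a definite set of qubits. An event concerning $\mathcal T$ therefore has probability $\|V_{\mathcal A}|\psi\rangle\|^2$, where $\mathcal A$ consists of the labels that produce it.

By (3), in the Pauli ensemble $\mathcal T$ is distributed as follows: draw $\mathbf x$ with probability $\chi_{\mathbf{xx}}$, and keep each qubit of its support independently with probability $2/3$. Hence, as in [7],
$$\mathbb E\big[1-(-\tfrac12)^{|\mathcal T\cap S|}\big]=\mathrm{Inf},\qquad \mathbb Ef_S\ge\tfrac23\,\mathrm{Inf}.\tag{4}$$
The second relation also holds in the Haar ensemble, because $f_S$ has degree at most two in each projector $\psi_i$ and the Pauli eigenstates form a 2-design.

Let $F$ be the part of $V$ with $\mathbf x_S\ne\mathbf 0$. The difference $V-F$ is the average of the conjugates of $V$ by Paulis on $S$. Thus $\|F\|_\infty\le2$, and $V-F$ acts trivially on $S$. For $B=F^\dagger F/4$ and every product state we obtain
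$$0\le B\le I,\qquad \tau(B)=\mathrm{Inf}/4,\qquad f_S\le4Q_B.\tag{5}$$

**Two known inequalities.** We include short proofs of the forms we use.

**Lemma 1** (King [14]). *For bounded random positive semidefinite matrices $R,Y$ and $r\ge1$,*
$$\big\|\mathbb E[R\otimes Y]\big\|_r\le\big\|\mathbb E\big[\|Y\|_r\,R\big]\big\|_r.$$

*Proof.* By approximation and rescaling, it suffices to treat a finite sum $\sum_kR_k\otimes Y_k$ with $\mathrm{Tr}\,Y_k^r=1$. Let $J$ be the block row $(R_1^{1/2},R_2^{1/2},\dots)$ and let $\mathbf Y=\bigoplus_kI\otimes Y_k$. The sum equals $(J\otimes I)\mathbf Y(J^\dagger\otimes I)$. By the Lieb–Thirring inequality, the trace of its $r$th power is at most
$$\mathrm{Tr}\big[((J^\dagger J)^r\otimes I)\mathbf Y^r\big]=\mathrm{Tr}(J^\dagger J)^r=\mathrm{Tr}\Big(\sum_kR_k\Big)^r.\qquad\square$$

**Lemma 2** (first inequality due to Stolarsky [15]). *Let $A$ be a Hermitian qubit operator with eigenvalues $e^{\pm\theta}$. Let $0<q\le1$ and $p=(2+q)/3$. In the Haar ensemble,*
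$$\|A\|_p\le\|Q_A\|_q\le e^{p\theta^2/2}.$$

*Proof.* Assume $\theta>0$. The variable $Q_A$ is uniform on $[e^{-\theta},e^\theta]$, so
$$\mathbb EQ_A^q=\frac{\sinh((1+q)\theta)}{(1+q)\sinh\theta},\qquad \tau(A^p)=\frac{\sinh(2p\theta)}{2\sinh(p\theta)}.$$
Put $\ell(y)=\theta\coth(\theta y)-1/y$. Then $\ln\|Q_A\|_q$ is the average of $\ell$ on $[1,1+q]$, and $\ln\|A\|_p$ is its average on $[p,2p]$. The function $\ell$ is concave for $y>0$, by Lazarević's inequality $(\sinh u/u)^3\ge\cosh u$. Both intervals have midpoint $3p/2$, and $q\le p$. This gives the first bound. The second follows from $\ell(y)\le\theta^2y/3$. $\square$

## B Input complexity with uniform test gates

**Theorem 3.**

*(a) For all $n$ and $S$, the three uniform test gates certify $S$ at level $\delta$ with $\lceil110\,\delta^{-1/2}\rceil$ inputs per gate and $\lceil\delta^{-1/2}\rceil$ shots per input.*

*Now let $n\ge2\log_2(1/\delta)+1$, and consider a $(K,M)$-protocol that certifies $S$ at level $\delta$, with $M$ arbitrary.*

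*(b) If every input has the form $U^{\otimes n}|a\rangle$, where the single-qubit unitary $U$ may vary freely, then $K\ge\delta^{-1/2}/12$.*

*(c) If only $U\in\{I,H\}$ is allowed and $|S|=1$, then $K\ge1/(6\delta)$.*

*Proof.* (a) We use an uncertainty argument in the style of [18]. Let $F_l$ be the part of $V$ whose labels flip some qubit of $S$ in basis $l$. As for $F$, we have $\|F_l\|_\infty\le2$, and also $\|F_l\|_2^2\le\mathrm{Inf}$. Every label with $\mathbf x_S\ne\mathbf 0$ appears in at least two of the $F_l$. Equation (3) therefore gives
$$\mathrm{Inf}\le\sum_{l<l'}\tau(F_l^\dagger F_{l'}).$$

Let $m=\lceil\delta^{-1/2}\rceil$, and let $w$ be the largest of the three basis averages of $\min\{1,mf_S\}$. Let $P_l$ project onto the states of basis $l$ with $f_S>1/m$. Then
$$\tau(P_l)\le w,\qquad \|F_l(I-P_l)\|_2^2\le w/m.$$
The bases are mutually unbiased, so $\|P_{l'}P_l\|_2^2=\tau(P_l)\tau(P_{l'})\le w^2$ for $l\ne l'$. By Cauchy–Schwarz,
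$$\begin{aligned}\tau(F_l^\dagger F_{l'})&=\tau\big((I-P_l)F_l^\dagger F_{l'}\big)+\tau\big(P_lF_l^\dagger F_{l'}(I-P_{l'})\big)+\tau\big(P_{l'}P_lF_l^\dagger F_{l'}\big)\\&\le\big(2\sqrt{w/m}+2w\big)\sqrt{\mathrm{Inf}}.\end{aligned}$$
If $\mathrm{Inf}\ge\delta$, then $\sqrt\delta\le6(\sqrt{w/m}+w)$, which forces $w\ge\sqrt\delta/49$. By (1), the acceptance probability is at most $e^{-110/98}<1/3$. If $\mathrm{Inf}=0$, the test always accepts.

(b) Fix $i\in S$. For a projector $\Pi$ on the other qubits, define the unitary
$$U_\Pi=I_i\otimes(I-\Pi)+Z_i\otimes\Pi,\qquad \mathrm{Inf}_S[U_\Pi]\ge\mathrm{Inf}_{\{i\}}[U_\Pi]=\tau(\Pi).\tag{6}$$
Choose $k=\lfloor\log_4(1/\delta)\rfloor$ random disjoint pairs among those qubits, and let $\Pi$ project every pair onto the singlet. Then $\tau(\Pi)=4^{-k}\ge\delta$.

The state $U^{\otimes n}|a\rangle$ is fixed by $U_\Pi$ unless the bits of $a$ differ within every pair. Draw the pairs one at a time. Since $n-1\ge4k$, each has differing bits with conditional probability at most $\frac12(1+\frac1{2k})$. A given input is thus affected with probability at most $2^{1-k}$.

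The runs on $U_\Pi$ and on the identity coincide until an affected input is used. In the identity run, the inputs are independent of the pairs. Hence $K2^{1-k}\ge1/3$, which proves (b).

(c) Let $S=\{i\}$ and $k=\lfloor\log_2(1/\delta)\rfloor$. Let $\Phi_0$ measure $k$ other qubits in the $X$ basis and forget the outcome. For a uniformly random string $c$, let $\Phi^{(c)}$ additionally apply $Z_i$ when the outcome is $c$. The influences on $S$ are $0$ and $2^{-k}\ge\delta$.

The two processes agree on all $Z$-basis inputs. They also agree on every $X$-basis input whose measured substring differs from $c$. The same coupling gives $K2^{-k}\ge1/3$. $\square$

## C Influence estimation with independent test gates

**Theorem 4.** *Fix $\gamma>0$. For all $n$, $\Phi$ and $S$, using $K=\delta^{-1/3}e^{O_\gamma(\sqrt L)}$ inputs from the Pauli ensemble and $M=O_\gamma(1/\delta)$ shots, one can estimate $\mathrm{Inf}$ to within $\gamma\max\{\mathrm{Inf},\delta\}$ with probability at least $2/3$.*

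*Proof.* We first show that, for $A\ge0$, $1<q\le2$ and $p=(2+q)/3$,
$$\|Q_A\|_q\le\|A\|_p.\tag{7}$$
On one qubit we adapt the standard two-point argument [19]. Normalize the eigenvalues of $A$ to $1\pm r$. Then $Q_A=1+ru$, where $u$ is symmetric, $|u|\le1$ and $\mathbb Eu^2=1/3$. The coefficients $\binom q{2j}$ are nonnegative and $p/q\le1$, so
$$\|Q_A\|_q^p\le1+\frac p{3q}\sum_{j\ge1}\binom q{2j}r^{2j}\le1+\sum_{j\ge1}\binom p{2j}r^{2j}=\|A\|_p^p.$$
The middle step uses $(q-1)/3=p-1$ and $0\le i-q\le i-p$ for $i\ge2$.

By duality, (7) is equivalent to $\|X_g\|_{p'}\le\|g\|_{q'}$ for all $g\ge0$, where primes denote conjugate exponents. Write $X_g=\mathbb E[2\psi_1\otimes X_{g(\psi_1,\cdot)}]$. Lemma 1, the induction hypothesis and the one-qubit case then prove this dual form for every $n$.

Our estimate is the average over all shots of the Flammia–O'Donnell statistic $Y=1-(-1/2)^{|\mathcal T\cap S|}\in[0,3/2]$. Put $y(\psi)=\mathbb E[Y\mid\psi]$. Equations (4), (5) and (7) give
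$$\mathbb Ey=\mathrm{Inf},\qquad \|y\|_q\le6\|Q_B\|_q\le6\,\mathrm{Inf}^{1/p}.$$
The von Bahr–Esseen inequality [20] states that $\mathbb E|\sum_jZ_j|^q\le2\sum_j\mathbb E|Z_j|^q$ for independent centered variables and $1\le q\le2$. For the average $\bar y$ over the $K$ inputs, it yields
$$\|\bar y-\mathrm{Inf}\|_q\le24K^{1/q-1}\mathrm{Inf}^{1/p}\le24\max\{\mathrm{Inf},\delta\}\,\exp\Big[-\frac{q-1}q\Big(\ln K-\frac{qL}{q+2}\Big)\Big].$$
Take $q=1+L^{-1/2}$ and $K=\lceil e^{L/3+C\sqrt L}\rceil$ with $C\ge1$. The exponential is at most $e^{-(C-2/9)/2}$. For $C$ large in terms of $\gamma$, the error $|\bar y-\mathrm{Inf}|$ exceeds $\frac\gamma2\max\{\mathrm{Inf},\delta\}$ with probability at most $1/6$.

The mean squared difference between the estimate and $\bar y$ is at most $3\,\mathrm{Inf}/(2Km)$. With $m=\lceil36/(\gamma^2\delta K)\rceil$, Chebyshev's inequality gives the same guarantee for this difference. Finally, $Km\le K+36/(\gamma^2\delta)=O_\gamma(1/\delta)$. $\square$

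Taking $\gamma=1/3$ and comparing the estimate with $\delta/2$ certifies $S$. The variance bound alone, which is the case $q=2$, would give only $K=O(\delta^{-1/2})$.

## D Lower bound for arbitrary product inputs

**Theorem 5.** *There is a constant $c>0$ with the following property. For sufficiently small $\delta$ and $n\ge L^2+2$, every $(K,M)$-protocol that certifies a nonempty set $S$ at level $\delta$ satisfies*
$$K^{1-q}M^q\ge cL^{-2}\,\delta^{-3q/(2+q)}\qquad\text{for all }0<q\le1.\tag{8}$$
*This holds even if the process is promised to be unitary.*

*Proof.* **The hard process.** Fix $i\in S$ and $N=\lceil L^2\rceil$ other qubits. Choose independent uniform unit vectors $e_1,\dots,e_N\in\mathbb R^3$, and put $\Sigma=\sum_je_j\cdot\vec\sigma_j$. Let $t$ be the largest integer with the parity of $N$ such that
$$\frac{t^2}{2N}\le L-\ln(N+1)-4.$$
Let $\Pi$ be the spectral projector of $\Sigma$ for $[t,\infty)$. The entropy bound on binomial coefficients gives
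$$\tau(\Pi)\ge\frac1{N+1}\exp\Big(-\frac{t^2}{2N}-\frac{t^4}{N^3}\Big)\ge\delta,$$
while $e^{-t^2/2N}=O(L^2\delta)$. The protocol must therefore reject the unitary $U_\Pi$ of (6).

Put $\pi(\psi)=\langle\psi|\Pi|\psi\rangle$ and $p=(2+q)/3$. For a fixed product state, the expectation of $e^{\theta\Sigma}$ is a product of $N$ independent variables distributed as $Q_A$ in lemma 2. Use $\Pi\le e^{\theta(\Sigma-t)}$ with $\theta=t/(pN)$. This gives
$$\mathbb E_e\,\pi(\psi)^q\le e^{q(-\theta t+Np\theta^2/2)}=\big(e^{-t^2/2N}\big)^{q/p}\le O(L^2)\,\delta^{q/p}.\tag{9}$$

**Adaptive protocols.** Fix the axes and let $\varepsilon=1/144$. Abort the protocol just before any shot that would bring the running sum of $\pi(\psi)$ above $\varepsilon$. Purify its randomness and measurements, keeping the classical record $\omega$ of its inputs in an orthogonal register. Let $\Psi$ and $\Psi'$ be the global states in the runs on the identity and on $U_\Pi$.

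Operations between shots preserve $\langle\Psi|\Psi'\rangle$. A shot appends $|\psi_\omega\rangle$ or $U_\Pi|\psi_\omega\rangle$ to the component with record $\omega$. Since $|1-\langle\psi|U_\Pi|\psi\rangle|\le2\pi(\psi)$, the shot changes the inner product by at most
$$\sum_\omega2\pi(\psi_\omega)\|\Psi_\omega\|\,\|\Psi'_\omega\|\le\sum_\omega\pi(\psi_\omega)\big(\|\Psi_\omega\|^2+\|\Psi'_\omega\|^2\big).$$
By the abort rule, these changes total at most $2\varepsilon$. The final states are thus within trace distance $2\sqrt\varepsilon=1/6$.

The original acceptance probabilities are at least $2/3$ and at most $1/3$. Comparing the event "accept without aborting" shows that the identity run aborts with probability at least $1/6$.

In the unaborted identity run, the inputs $\psi^{(j)}$ and their multiplicities $m_j$ are independent of the axes. Averaging over the axes and using (9) gives
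$$\frac16\le\Pr\Big[\sum_jm_j\pi(\psi^{(j)})>\varepsilon\Big]\le\varepsilon^{-q}\,\mathbb E\sum_jm_j^q\,\pi(\psi^{(j)})^q\le O(L^2)K^{1-q}M^q\delta^{q/p}.\qquad\square$$

For $K\le\delta^{-\kappa}$, the choice $q=2\sqrt\kappa/(\sqrt3-\sqrt\kappa)$ gives $M\ge\delta^{-\mu(\kappa)}L^{-O_\kappa(1)}$. For $M=O(1/\delta)$, equation (8) gives $K\ge\delta^{-q/(2+q)+o(1)}$ for every fixed $q<1$, and hence $K\ge\delta^{-1/3+o(1)}$.

## E Attaining the input–shot trade-off

From now on we use the Haar ensemble.

**Theorem 6.** *Fix $0<\kappa\le1/3$ and $\gamma>0$. There is $\delta_0>0$ such that, for all $\delta\le\delta_0$, $n$ and $S$, the no-flip test certifies $S$ at level $\delta$ with $K\le\delta^{-\kappa}$ inputs and $M\le\delta^{-\mu(\kappa)-\gamma}$ shots.*

The proof rests on the following bound, established in appendix F.

**Proposition 7.** *Fix $0<\kappa\le1/3$ and $\gamma>0$. There is $\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$, $n\ge0$, $m\ge1$ and all $n$-qubit operators $0\le A\le I$ with $\tau(A)\ge\alpha$,*
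$$\mathbb E\min\{1,mQ_A\}\ge\min\{\alpha^\kappa,\ m\alpha^{\mu(\kappa)+\gamma}\}.$$

*Proof of theorem 6.* Suppose $\mathrm{Inf}\ge\delta$. The measurement depends on the input, so $f_S$ is not itself of the form $Q_A$. We remove this dependence by conditioning on a sparse set of qubits.

Include each element of $S$ in a set $S'$ independently with probability $1/L$. Given $S'$ and its input state $\psi_{S'}$, define an operator on the other qubits by
$$A=\langle\psi_{S'}|\,\Phi^\dagger\big((I-\psi_{S'})\otimes I\big)\,|\psi_{S'}\rangle.$$
Then $0\le A\le I$ and $Q_A=f_{S'}\le f_S$. Put $Z=\tau(A)$. Equation (4), applied to $S'$, gives $\mathbb EZ\ge2\,\mathrm{Inf}/(3L)$.

By (5), $Z\le4\,\mathbb E[Q_B\mid S',\psi_{S'}]$. Write $B=\sum_{\mathbf x}\hat B_{\mathbf x}\sigma_{\mathbf x}$, and let $|\mathbf x|$ be the size of the support of $\mathbf x$. The functions $Q_{\sigma_{\mathbf x}}$ are orthogonal, with squared norms $3^{-|\mathbf x|}$. The conditional expectation retains only labels supported in $S'$. Quantum hypercontractivity [21] states that $\sum_{\mathbf x}\rho^{|\mathbf x|}\hat B_{\mathbf x}^2\le\|B\|_{1+\rho}^2$ for Hermitian $B$ and $0\le\rho\le1$. Therefore
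$$\mathbb EZ^2\le16\sum_{\mathbf x}(3L)^{-|\mathbf x|}\hat B_{\mathbf x}^2\le16\|B\|_{1+1/(3L)}^2\le(4/\delta)^{2/(3L)}\,\mathrm{Inf}^2\le4\,\mathrm{Inf}^2.$$
By the Paley–Zygmund inequality, $Z\ge\alpha:=\delta/(3L)$ with probability at least $1/(36L^2)$.

Choose $0<\kappa'<\kappa$ and $\gamma'>0$ with $\mu(\kappa')+\gamma'<\mu(\kappa)+\gamma$. Proposition 7 gives
$$\mathbb E\min\{1,mf_S\}\ge\frac1{36L^2}\min\{\alpha^{\kappa'},\ m\alpha^{\mu(\kappa')+\gamma'}\}.$$
Take $K=\lfloor\delta^{-\kappa}\rfloor$ and $m=\lfloor\delta^{-\mu(\kappa)-\gamma}/K\rfloor$. Then $K$ times the right-hand side tends to infinity as $\delta\to0$. Equation (1) completes the proof. $\square$

## F Tail bound for random product states

Lower bounds on the moments of $Q_A$ do not directly give proposition 7, because different moments may be carried by different inputs. We instead bound the small eigenvalues of $X_g$ when $g$ nearly vanishes on a rare set. In this appendix $L$ is a free large parameter.

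**One qubit.** Let $\beta$ be a positive continuous function of a qubit state, and put $G=X_\beta$. For $v>0$,
$$\|G^{-1}\|_{2+3/v}\le\|1/\beta\|_{1/v},\qquad \|G^{-1}\|_2\le e^{-\mathbb E\ln\beta}.\tag{10}$$
To prove this, put $s=2+3/v$ and $q=1/(1+v)$, so that $p=(2+q)/3=s/(s+1)$. For $A=G^{-s-1}$, lemma 2 and Hölder's inequality give
$$\tau(G^{-s})^{1+1/s}=\|A\|_p\le\|Q_A\|_q\le\mathbb E[\beta Q_A]\,\|1/\beta\|_{1/v}=\tau(G^{-s})\,\|1/\beta\|_{1/v}.$$
This is the first inequality. The second is its limit as $v\to\infty$.

**A stopped recursion.** Let $g>0$ be continuous on $n$ qubits, and reveal $\psi_1,\psi_2,\dots$ in order. Let $X^{(t)}$ be the operator associated with $g(\psi_1,\dots,\psi_t,\cdot)$. Writing $\mathbb E_t$ for the average over $\psi_t$, we have $X^{(t-1)}=\mathbb E_t[2\psi_t\otimes X^{(t)}]$.

For any positive continuous functions $\beta_t(\psi_1,\dots,\psi_t)$, define
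$$G_t=\mathbb E_t[2\beta_t\psi_t],\qquad R_t=2\beta_tG_t^{-1}\psi_tG_t^{-1},\qquad k_t(r)=\ln\|G_t^{-1}\|_r.$$
Then $\mathbb E_tR_t=G_t^{-1}$. The block matrix
$$\begin{pmatrix}2\psi_t\otimes X^{(t)}&2\beta_t\psi_tG_t^{-1}\otimes I\\ 2\beta_tG_t^{-1}\psi_t\otimes I&R_t\otimes\beta_t(X^{(t)})^{-1}\end{pmatrix}$$
is positive semidefinite, and its off-diagonal blocks average to $I$. Taking the Schur complement of its average gives
$$(X^{(t-1)})^{-1}\le\mathbb E_t\big[R_t\otimes\beta_t(X^{(t)})^{-1}\big].$$

Let $\nu\le n$ be a stopping time. For an operator $Y\ge0$ on the last $n-\nu$ qubits that depends on the stopped path, put
$$\mathcal R[Y]=\mathbb E[\beta_1R_1\otimes\cdots\otimes\beta_\nu R_\nu\otimes Y].$$
Backward induction, with lemma 1 for the second inequality, gives for every $r\ge1$
$$X_g^{-1}\le\mathcal R\big[(X^{(\nu)})^{-1}\big],\qquad \|\mathcal R[Y]\|_r\le\sup_{\text{paths}}\ \|Y\|_r\prod_{t\le\nu}\beta_te^{k_t(r)}.\tag{11}$$

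**The spectral profile.** Call a continuous function $b$ with values in $[0,1]$ *tame* if $b\le4\,\mathbb E_tb$ pointwise for every qubit $t$. Fixing some qubits preserves tameness. Associate with $b$ the function $g=1+e^{-L}-b$, so that $X_g^{-1}\le e^LI$.

For $x,z\ge0$, let $\Gamma_L(x,z)$ be the least $\theta\ge0$ with the following property:

> For every $n\ge0$ and every tame $b$ with $\mathbb Eb\le e^{-zL}$, at most a fraction $e^{-xL}$ of the eigenvalues of $X_g^{-1}$ exceed $e^{\theta L}$.

Thus $0\le\Gamma_L\le1$. Define the upper semicontinuous function
$$\Gamma(x,z)=\limsup_{L\to\infty,\ (x',z')\to(x,z)}\Gamma_L(x',z').$$

**Lemma 8.** *For $x\ge0$ and $z>0$,*
$$\Gamma(x,z)\le\Lambda(x,z):=\tfrac12\max\{0,\sqrt x-\sqrt{3z}\}^2.$$

*Proof.* We use the comparison method for half-relaxed limits, as in [22], and give all the steps.

*Step 1: two initial bounds.* Since $\tau(X_b)=\mathbb Eb$, at most a fraction $2\,\mathbb Eb$ of the eigenvalues of $X_g^{-1}$ exceed $2$. Hence $\Gamma(x,z)=0$ for $z>x$.

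Next apply (11) with $\nu=n$ and $r=2$, taking $\ln\beta_t$ to be the martingale increments of $\ln g$. By (10), $k_t(2)\le0$. Concavity of the logarithm gives $\ln g\ge-Lb$, so
$$\|X_g^{-1}\|_2\le e^{-\mathbb E\ln g}\le e^{L\,\mathbb Eb}.$$
Markov's inequality yields $\Gamma(x,z)\le x/2$ for $z>0$.

*Step 2: a comparison function.* Fix $0<\zeta\le1/4$. For $x\ge0$ and $z\ge\zeta$, put
$$\varphi(x,z)=\Lambda(x,z-\zeta)+\zeta x+\zeta e^{-z}.$$
It suffices to prove $\Gamma\le\varphi$ and then let $\zeta\to0$.

For $z>0$, the function $\Lambda$ is continuously differentiable and satisfies $\partial_x\Lambda=v_0/(3+2v_0)$, where $v_0=-\partial_z\Lambda\ge0$. The map $v\mapsto v/(3+2v)$ has derivative at most $1/3$. Consequently, for $z>\zeta$,
$$\zeta\le\partial_x\varphi\le\tfrac34,\qquad v:=-\partial_z\varphi>0,\qquad \partial_x\varphi>\frac v{3+2v}.\tag{12}$$

Suppose that $\Gamma-\varphi$ is positive somewhere. It is nonpositive when $x\ge1/\zeta$, when $z>x$, and when $z=\zeta$. It therefore attains a maximum $\Delta>0$ at a point $(x,z)$ with $z>\zeta$. Fix this point.

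Choose a sequence $L\to\infty$ and points $(x_L,z_L)\to(x,z)$ with $\Gamma_L(x_L,z_L)\to\Gamma(x,z)$. By the definition of $\Gamma$,
$$\Gamma_L\le\varphi+\Delta+o(1)\tag{13}$$
uniformly on compact subsets of the domain of $\varphi$. Below, every $o(1)$ is uniform in $n$, $b$ and the path.

*Step 3: constants.* At $(x,z)$, put $v=-\partial_z\varphi$ and $s=1/\partial_x\varphi\in[4/3,1/\zeta]$. By (12), we can choose $0<\varepsilon<\min\{1,v\}$ with
$$s<\bar s:=2+3/(v+\varepsilon).$$
There is a constant $C>0$ such that $k(r)=\ln\|G^{-1}\|_r$ satisfies
$$k(2/\zeta)-k(s)\le C\big(k(\bar s)-k(s)\big)\tag{14}$$
for every positive definite $2\times2$ matrix $G$. Indeed, up to an additive constant, $k(r)=r^{-1}\ln\cosh(r\theta)$ for some $\theta\ge0$. Both differences are continuous and positive for $\theta>0$, are of order $\theta^2$ near zero, and have finite positive limits at infinity.

Put $C'=2(C+1)/\zeta$. Fix $h>0$ small enough that $z-2h>\zeta$, $vh\le1/2$, $C'h\le2$, $\varepsilon h\le\Delta$, and
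$$\varphi(x',z-\xi)\le\varphi(x,z)+\frac{x'-x}s+v\xi+\frac{\varepsilon h}2\tag{15}$$
whenever $x'\ge0$, $|x'-x|\le C'h$ and $|\xi|\le2h$. Differentiability makes this possible.

*Step 4: weights and stopping rule.* Take any tame $b$ with $\mathbb Eb\le e^{-z_LL}$. With $\rho=(v-\varepsilon)/(v+\varepsilon)$, define
$$y_t=e^{z_LL}\,\mathbb E[b\mid\psi_1,\dots,\psi_t],\qquad \xi_t=\max\{-h,L^{-1}\ln y_t\},$$
$$u_t=y_t+y_t^\rho+e^{-\rho hL},\qquad \beta_t=(u_{t-1}/u_t)^{v+\varepsilon}.$$
The process $u_t$ is a positive supermartingale with $u_0\le3$. Equation (10) gives
$$k_t(1)\le k_t(s)\le k_t(\bar s)\le0.$$
Put $T_t=-\sum_{j\le t}k_j(s)\ge0$. Let $\nu$ be the first time $t\ge0$ at which $|\xi_t|\ge h$, or $T_t\ge hL$, or $t=n$. Write $\xi=\xi_\nu$. Tameness gives $-h\le\xi\le h+L^{-1}\ln4$.

The three terms of $u_t$ ensure that $u_t^{v+\varepsilon}\ge e^{L(v\xi_t+\varepsilon|\xi_t|)}$. Also, $k_t(2/\zeta)\le-Ck_t(s)$ by (14), and $k_t(2/\zeta)\le k_t(1)+\ln2\le1$. Using the latter bound only at the last step, we obtain
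$$\frac1L\sum_{t\le\nu}\ln\beta_t\le-v\xi-\varepsilon|\xi|+o(1),\qquad \frac1L\sum_{t\le\nu}k_t(2/\zeta)\le Ch+o(1).\tag{16}$$

*Step 5: splitting the spectrum.* Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $(X^{(\nu)})^{-1}$, and put $x_i=L^{-1}\ln(N/i)$. The restricted function $b$ is tame and has mean at most $e^{-(z_L-\xi)L}$. For $x_i\le x+2$, equation (13) gives
$$L^{-1}\ln\lambda_i\le\Gamma_L(x_i+1/L,\,z_L-\xi)\le\varphi(x_i,z-\xi)+\Delta+o(1).\tag{17}$$

We split $(X^{(\nu)})^{-1}$ into four spectral parts according to $x_i$. For each part $Y$ we choose an exponent $r\ge1$ and prove
$$L^{-1}\ln\|\mathcal R[Y]\|_r\le\Gamma(x,z)-\frac xr-\frac{\varepsilon h}2+o(1).\tag{18}$$
Note that $\|Y\|_r^r=\sum_ii^{-1}(\lambda_ie^{-x_iL/r})^r$, summed over the indices of the part. The sum of $1/i$ over indices with $x_i\le x+2$ is at most $1+(x+2)L$. For the first three parts, (11) and (16) therefore reduce (18) to showing, on every path and for every index, that
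$$E_i:=\frac{\ln\lambda_i}L-\Gamma(x,z)-\frac{x_i-x}r-v\xi-\varepsilon|\xi|+\frac1L\sum_{t\le\nu}k_t(r)\le-\frac{\varepsilon h}2+o(1).$$
Recall that $\Gamma(x,z)=\varphi(x,z)+\Delta$.

1. **$|x_i-x|\le C'h$, with $r=s$.** Equations (15) and (17) give
$$E_i\le\varepsilon h/2-\varepsilon|\xi|-T_\nu/L+o(1).$$
This suffices if $|\xi|\ge h$ or $T_\nu\ge hL$. Otherwise $\nu=n$, and the only eigenvalue is $1/g\le2$ for large $L$. Since $\varphi\ge0$, the final bound in (17) then holds without $\Delta$. This suffices because $\Delta\ge\varepsilon h$.

2. **$x+C'h<x_i\le x+2$, with $r=1$.** Use $\partial_x\varphi\le3/4$, and then (15) at $x'=x$. This gives
$$E_i\le\varepsilon h/2-C'h/4+o(1),$$
which suffices because $C'\ge4$.

3. **$x_i<x-C'h$, with $r=2/\zeta$.** Use $\partial_x\varphi\ge\zeta$, equation (15) at $x'=x$, and (16). This gives
$$E_i\le\varepsilon h/2-\zeta C'h/2+Ch+o(1)=\varepsilon h/2-h+o(1).$$

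4. **$x_i>x+2$, with $r=1$.** Here $\|Y\|_1\le e^Le^{-(x+2)L}$. Equations (11) and (16) give
$$L^{-1}\ln\|\mathcal R[Y]\|_1\le-x-1+vh+o(1),$$
which implies (18) directly.

*Step 6: contradiction.* By (18) and Markov's inequality, for each part at most a fraction $e^{-L(x+\varepsilon h/4-o(1))}$ of the eigenvalues of $\mathcal R[Y]$ exceed $\lambda:=e^{L(\Gamma(x,z)-\varepsilon h/4)}$.

By (11), $X_g^{-1}$ is bounded by the sum of these four operators. Weyl's inequalities show that, for large $L$, at most a fraction $e^{-x_LL}$ of its eigenvalues exceed $4\lambda$. This holds for all $n$ and $b$, so
$$\Gamma_L(x_L,z_L)\le\Gamma(x,z)-\varepsilon h/4+o(1).$$
This contradicts the choice of the sequence. $\square$

*Proof of proposition 7.* We may assume $\gamma<1/2$. Put $L=\ln(1/\alpha)$ and $b=\min\{1,mQ_A\}$. As a function of one qubit, $Q_A$ is at most twice its mean, and it is at least its mean with probability at least $1/2$. Hence $b$ is tame.

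If $\mathbb Eb\ge\alpha^\kappa$, we are done. Otherwise put
$$\theta=\Lambda(1,\kappa)+\gamma/2=\mu(\kappa)-1+\gamma/2<1.$$
For sufficiently small $\alpha$, lemma 8 gives $\Gamma_L(1+1/L,\kappa)\le\theta$. Thus at most a fraction $\alpha/e$ of the eigenvalues of $X_g$ lie below $\alpha^\theta$. Since $0\le A\le I$ and $\tau(A)\ge\alpha$,
$$\tfrac12\alpha^\theta\tau(A)\le\tau(AX_g)=\alpha\,\tau(A)+\mathbb E[(1-b)Q_A]\le\alpha\,\tau(A)+\frac{\mathbb Eb}m.$$
For sufficiently small $\alpha$, this yields $\mathbb Eb\ge m\alpha^{1+\theta}/4\ge m\alpha^{\mu(\kappa)+\gamma}$. $\square$
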